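\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Diffusion Guidance as Max-Margin Sphere Selection:\\ The Strong-Guidance Limit Without Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance is the standard way to strengthen conditioning in diffusion models. The prevailing picture, proved for two intervals on a line, is that a large guidance weight $w$ drives samples to extreme points of the target class. In this work, we study the limit $w\to\infty$ of the guided DDPM sampler when the target support $A$ and the support $B$ of the other classes are disjoint but may be nested or interleaved. We show that it is governed by the margin $\dist(x,B)^2-\dist(x,A)^2$ of a separating \emph{sphere} with center $x$. \textbf{(1)} From any initialization, every sample that does not go to the boundary of the convex hull of all the data goes to a point of $A$ nearest to a local maximum of this margin. There are finitely many such points, and they depend only on the supports. \textbf{(2)} This holds for all compact supports on the line, for almost all finite datasets, and for generic smooth manifolds and domains in every dimension. \textbf{(3)} For finite datasets with arbitrary labels, at most one point survives in each Delaunay simplex of $B$. When guidance starts at a sufficiently low noise level, the output law converges and we identify its support exactly. In particular, strong guidance can collapse a class onto an interior point, or onto its point \emph{closest} to the other classes.
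\end{abstract}

\section{Introduction}
Diffusion models generate data by reversing a noising process \cite{ddpm,song}, and conditional models are usually sampled with guidance \cite{dn,cfg}. Guidance with weight $w$ was motivated by the tilted density $p(x|c)\,p(c|x)^w$, but it does not sample this density \cite{chid,bn}. When the classes have disjoint supports, the tilt has no effect, whereas guidance changes the samples drastically. Chidambaram et al.\ \cite{chid} asked what is sampled instead. For two intervals on a line, they proved that the deterministic sampler concentrates at the far endpoint of the target interval. They described the general phenomenon as a drift toward extreme points, away from the other classes. However, if a class is interleaved with the others or surrounded by them, there may be no direction that points away.
\begin{quote}
\textbf{Q:} Where does strong guidance send the samples when no hyperplane separates the target class from the rest? Which training points can it still generate?
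\end{quote}

We study these questions for the stochastic (DDPM) sampler with exact scores. Write the data distribution as $\mu_++\mu_-$, where $\mu_+$ is the target class and $\mu_-$ collects all other classes. Their supports $A,B\subset\R^d$ are nonempty, compact and disjoint. At signal-to-noise ratio $t$, a data point $y$ is observed as $x\sim\mathcal N(y,I/t)$. In the variable $\theta=tx$, the guided reverse process is
\begin{equation}\label{eq:cfg}\tag{CFG}
d\theta_t=\big[(1+w)\,a(\theta_t,t)-w\,D(\theta_t,t)\big]dt+dW_t\quad (t\ge t_0),\qquad Y_w=\lim_{t\to\infty}\theta_t/t .
\end{equation}
Here $a$ and $D$ are the conditional and unconditional denoisers, $W$ is a Brownian motion, and $Y_w$ is the generated sample. Our contributions are the following.
\begin{itemize}
\item \textbf{Implicit bias of guidance (Sec.~\ref{sec:bias}).} Guidance switches itself off once the class logit exceeds $\log w$. Until then, the squared gradient of the logit has an $O(1)$ time integral, although this phase can last for a time of order $\log w$. We use this budget to show that the sampler does not linger at strict saddles and cannot leave a peak.
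\item \textbf{Global convergence without separability (Sec.~\ref{sec:global}).} Away from the boundary of the convex hull of the data, samples concentrate on a finite set given by locally max-margin spheres (Thm~\ref{thm:main}). We verify the required nondegeneracy for all one-dimensional data, almost all finite datasets, and generic smooth supports (Thm~\ref{thm:generic}). To our knowledge, this is the first description of the strong-guidance limit for interleaved supports.
\item \textbf{Exact set of surviving training points (Sec.~\ref{sec:finite}).} For finite datasets, we give a survival test that solves one linear or quadratic program per point. It is necessary and sufficient when guidance starts late enough (Thm~\ref{thm:exact}). For points that are not vertices of the convex hull, it is necessary under every initialization.
\end{itemize}

\noindent\textbf{Overview.} Section~\ref{sec:prelim} sets up the sampler and the sphere margin, and Sections~\ref{sec:bias}--\ref{sec:finite} state the results. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:disc} lists what remains open. The appendix contains the proofs.

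\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} For a compact set $S$, let $d_S(x)=\dist(x,S)$, let $P_S(x)$ be the set of points of $S$ nearest to $x$, and let $F_S(v)$ be the set of maximizers of $\ip{v}{\cdot}$ over $S$. Constants $c,C,\kappa>0$ may depend on the data but never on $w$.

\smallskip\noindent\textbf{Denoisers and the class logit.} Define
\[
Z_\pm(\theta,t)=\int e^{\ip{\theta}{y}-t|y|^2/2}\mu_\pm(dy),\qquad \nu_\pm(dy)=Z_\pm^{-1}e^{\ip{\theta}{y}-t|y|^2/2}\mu_\pm(dy).
\]
Let $a,b$ be the means and $C_+,C_-$ the covariances of the posteriors $\nu_+,\nu_-$. The class logit, its derivatives in $\theta$, and the posterior probability of the other classes are
\[
M=\log(Z_+/Z_-),\qquad g=\nabla M=a-b,\qquad H=\nabla^2M=C_+-C_-,\qquad q=(1+e^M)^{-1}.
\]
Since $D=(1-q)a+qb$, the drift of \eqref{eq:cfg} equals $a+wq\,g$. It is bounded and Lipschitz.

\smallskip\noindent\textbf{The sampler.} The process $x_t=\theta_t/t$ is the usual variance-exploding reverse SDE with the guided score, indexed by inverse variance. Other noise schedules differ by a change of scale and time \cite{mon}. The time $t_0\ge0$ and the law of $\theta_{t_0}$ are arbitrary but do not depend on $w$. Starting from pure noise corresponds to $t_0=0$ and $\theta_0=0$. If guidance is switched on after an unguided stretch, as in \cite{interval}, then $t_0>0$ and $\theta_{t_0}$ has a positive density. If the data lie in a proper affine subspace, the orthogonal coordinates decouple and our results apply within that subspace.

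\subsection{Sphere margin and its peaks}
A sphere centered at $x$ can enclose some point of $A$ and exclude all of $B$ exactly when $d_A(x)<d_B(x)$. We measure the room available by
\begin{equation}\label{eq:phi}\tag{Margin}
\phi(x)=\tfrac12\big(d_B(x)^2-d_A(x)^2\big)=\max_{y\in A}\big(\ip xy-\tfrac12|y|^2\big)-\max_{z\in B}\big(\ip xz-\tfrac12|z|^2\big).
\end{equation}
\begin{definition}[Critical Points and Peaks]
A point $x$ is \emph{critical} if $\conv P_A(x)\cap\conv P_B(x)\neq\emptyset$. It is a \emph{peak} if it is a strict local maximum of $\phi$ and some neighborhood of it contains no other critical point. The set of peaks is $\Xc$.
\end{definition}
The derivative of $\phi$ in direction $v$ is $\max_{P_A(x)}\ip v\cdot-\max_{P_B(x)}\ip v\cdot$. Hence $P_A(x)\subset\conv P_B(x)$ at any local maximum, and peaks are critical. A point of $\conv P_B(x)$ that is not in $B$ is at distance less than $d_B(x)$ from $x$. Therefore $\phi>0$ at every peak.

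\section{Understanding the Implicit Bias of Guidance}\label{sec:bias}
We begin with three estimates that need no further assumption on the data. In this section $\theta_{t_0}$ is deterministic. Write $M_t=M(\theta_t,t)$ and
\[
Q_t=\int_{t_0}^t|g|^2ds,\qquad N_t=\int_{t_0}^t\ip{g}{dW_s},\qquad L_t=Q_t+\sup_{s\le t}|N_s|.
\]
For $m>M_{t_0}$, let $\tau(m)\le\infty$ be the first time that $M_t=m$. For $K>0$ and large $w$, put $\tau_K=\tau(\log w+K)$.

\begin{lemma}[Gradient Budget]\label{lem:budget}
The logit obeys
\begin{equation}\label{eq:M}
dM_t=(\tfrac12+wq)|g|^2dt+dN_t .
\end{equation}
With $\beta=(e^m+m-M_{t_0})/w$, we have $\E Q_{\tau(m)}\le\beta$ and $\E L_{\tau(m)}\le\beta+2\sqrt\beta$. Thus, as $w\to\infty$, $\E L_{\tau(m)}\to0$ for fixed $m$, and $\E L_{\tau_K}$ stays bounded for fixed $K$.
\end{lemma}

\begin{lemma}[Guidance Switches Off]\label{lem:off}
Almost surely, $Y_w$ exists and lies in $A$. On $\{\tau_K<\infty\}$, the law of $Y_w$ given the path up to $\tau_K$ is within total variation distance $e^{-K/2}$ of the posterior $\nu_+$ at $(\theta_{\tau_K},\tau_K)$.
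\end{lemma}

It therefore suffices to locate the sampler at time $\tau_K$. If a hyperplane separates the classes, then $|g|$ is bounded below and the budget forces $\tau_K=O(1)$ in probability. Without separability, the sampler can instead follow stationary points of $M(\cdot,t)$, which move, appear and vanish as $t$ grows. The next lemma lets us avoid tracking them. Fix a smooth $\chi:\R\to\R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Put $\psi(H)=\tr(H^2\chi(H))\ge0$, which vanishes exactly when $H\preceq0$.

\begin{lemma}[No Time Is Spent at Strict Saddles]\label{lem:saddle}
For fixed $m>M_{t_0}$ and $T\ge t_0$,
\[
\lim_{w\to\infty}\E\int_{t_0}^{\tau(m)\wedge T}\big(|g|^2+\psi(H)\big)dt=0 .
\]
\end{lemma}

\section{Global Convergence Under Strong Guidance}\label{sec:global}
We use two nondegeneracy conditions, one at infinity and one at finite centers.
\begin{assumption}\label{ass}
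\textbf{(A1)} For every supporting hyperplane $\Pi$ of $\conv(A\cup B)$, the sets $\conv(A\cap\Pi)$ and $\conv(B\cap\Pi)$ are disjoint. \textbf{(A2)} If $t_k\to\infty$, $x_k\to x$, and $g=0$, $H\preceq0$ at every $(t_kx_k,t_k)$, then $x$ is a peak.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\Ec=A\cap\partial\conv(A\cup B)$. Then $\Xc$ is finite, and the following hold as $w\to\infty$.
\begin{itemize}
\item[(a)] For every $t_0\ge0$ and every initial law, $\dist\big(Y_w,\ \Ec\cup\bigcup_{x\in\Xc}P_A(x)\big)\to0$ in probability.
\item[(b)] Every peak $x^\star$ has a neighborhood $\Uc$ and a time $t_\star$ such that $\dist(Y_w,P_A(x^\star))\to0$ in probability whenever $t_0\ge t_\star$ and $x_{t_0}\in\Uc$.
\end{itemize}
\end{theorem}

The set $\Ec$ cannot in general be replaced by a finite set. For uniform classes on $[1,2]\times[0,1]$ and $[-2,-1]\times[0,1]$, guidance does not affect the second coordinate.

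\subsection{When does nondegeneracy hold?}
For finite datasets we use the following conditions, which hold for almost all positions of the points.
\begin{itemize}
\item[\textbf{(G1)}] Every set of at most $d+1$ points of $A\cup B$ is affinely independent.
\item[\textbf{(G2)}] A sphere through $d+1$ points of $B$ passes through no further point of $B$, and its center is not equidistant from two points of $A$.
\end{itemize}
We call the data \emph{smooth} if $A$ and $B$ have finitely many components, each carrying a continuous positive density with respect to its volume measure, and each being either a compact $C^\infty$ submanifold without boundary or a compact domain with $C^\infty$ boundary. The submanifolds and the boundaries together form the image $\Sigma$ of an embedding $\iota$. A property is \emph{generic} if it holds for a residual, hence dense, set of embeddings in a $C^\infty$ neighborhood of any given $\iota$.

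\begin{theorem}\label{thm:generic}
Assumption~\ref{ass} holds in each of the following cases.
\begin{itemize}
\item[(a)] $d=1$. The peaks are the midpoints of the bounded components of $\R\setminus B$ that meet $A$.
\item[(b)] $A\cup B$ is finite and satisfies (G1)--(G2). The peaks are the circumcenters $x$ of the Delaunay simplices of $B$ for which the single point of $P_A(x)$ lies in the simplex.
\item[(c)] The data are smooth with generic supports and any densities. Each $P_A(x)$, $x\in\Xc$, is a single point.
\end{itemize}
\end{theorem}

If $A$ lies in the interior of $\conv B$, then $\Ec$ is empty, and we obtain the following.
\begin{corollary}[Collapse of a Surrounded Class]
In each case of Theorem~\ref{thm:generic}, suppose $A$ lies in the interior of $\conv B$. Then, from any initialization, $Y_w$ concentrates on a finite set that depends only on $A$ and $B$.
\end{corollary}
For example, if $A=[-1,1]$ and $B=[-3,-2]\cup[2,3]$, then $Y_w\to0$ whatever the class distributions are. The samples move away from both extreme points of the class.

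\section{Which Training Points Survive?}\label{sec:finite}
Now let $A\cup B$ be finite, with arbitrary labels and positive weights, and assume (G1)--(G2). The exact scores are then the minimizers of the empirical denoising loss. We separate each $y\in A$ from $B$ with maximum margin, by a hyperplane if possible and by a sphere otherwise:
\begin{align}
v_y&=\arg\min_v|v|\quad\text{subj.\ to}\quad\ip{v}{y-z}\ge1\ \ \text{for all } z\in B,&&\text{if }y\notin\conv B,\tag{Plane}\\
x_y&=\arg\max_x\ \min_{z\in B}\big(|x-z|^2-|x-y|^2\big),&&\text{if }y\in\conv B.\tag{Sphere}
\end{align}
The second problem is a linear program. Its concave objective has a strict local maximum at the circumcenter of the Delaunay simplex of $B$ containing $y$, so $x_y$ is this circumcenter.

\begin{definition}[Survivors]
A point $y\in A\setminus\conv B$ is an \emph{outer survivor} if $F_A(v_y)=\{y\}$. A point $y\in A\cap\conv B$ is an \emph{inner survivor} if $P_A(x_y)=\{y\}$.
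\end{definition}
Each Delaunay simplex contains at most one survivor, however many training points it holds. Under (G1), every point of $\Ec$ is a vertex of the hull, so Theorems~\ref{thm:main} and \ref{thm:generic} give the following.

\begin{corollary}\label{cor:finite}
For every $t_0\ge0$ and every initial law, $\Prob(Y_w=y)\to0$ unless $y$ is an inner survivor or a vertex of $\conv(A\cup B)$.
\end{corollary}

As an example, take $B=\{(-10,0),(10,0),(0,4)\}$ and $A=\{(0,1),(4,1)\}$. Both points of $A$ lie inside the triangle, whose circumcenter is $(0,-10.5)$. Hence $\Prob(Y_w=(0,1))\to1$, however small the weight of $(0,1)$ is. This point is at distance $3$ from $B$, while the eliminated point is at distance $5$.

To treat the vertices as well, we add a condition that also holds for almost all datasets. Indeed, a violation puts one point on a hyperplane determined by other points.
\begin{itemize}
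\item[\textbf{(G3)}] Let $I\subset A$ and $J\subset B$ be nonempty with $|I|+|J|\le d+1$, and let $v$ be the shortest vector in $\aff I-\aff J$. The value of $\ip v\cdot$ on $I$ is not attained on $A\setminus I$, and its value on $J$ is not attained on $B\setminus J$.
\end{itemize}
The output is then decided by gradient ascent on the logit at the initial noise level:
\begin{equation}\label{eq:flow}\tag{Flow}
\dot\vartheta_s=g(\vartheta_s,t_0),\qquad\vartheta_0=\theta_{t_0}.
\end{equation}

\begin{theorem}\label{thm:exact}
Suppose (G1)--(G3) hold. There is $t_\star<\infty$ such that the following hold for every $t_0\ge0$ and Lebesgue-almost every starting point $\theta_{t_0}$.
\begin{itemize}
\item[(a)] If $\vartheta$ is unbounded, then $\vartheta_s/s\to v_y/|v_y|^2$ for an outer survivor $y$, and $\Prob(Y_w=y)\to1$.
\item[(b)] If $\vartheta$ is bounded and $t_0\ge t_\star$, then $\vartheta_s/t_0$ converges to a point whose nearest point in $A$ is an inner survivor $y$, and $\Prob(Y_w=y)\to1$.
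\end{itemize}
If $t_0\ge t_\star$ and $\theta_{t_0}$ has a positive density, then the law of $Y_w$ converges as $w\to\infty$, and the support of the limit is exactly the set of survivors.
\end{theorem}

\section{Related work}\label{sec:related}
\subsection{Theory of diffusion guidance}
The closest work is \cite{chid}, which analyzes the deterministic sampler for two intervals and for two Gaussians on a line. Our examples do not contradict its theorems, but they show that the drift to extreme points depends on how the classes are arranged. For Gaussian mixtures, \cite{wu} gives conditions under which guidance raises classification confidence and lowers entropy. It also shows that a discretized sampler can split the middle one of three collinear components. In \cite{bn}, guidance is interpreted as a predictor--corrector scheme. The evolution of the classifier probability along the guided SDE is analyzed for general data in \cite{lj}, and \eqref{eq:M} is a computation of that kind. More recently, \cite{cao} shows that guided samples stay near the target support, \cite{cai} proves attraction to neighborhoods of its convex hull, and \cite{pf} studies mode collapse toward the sample generated from the zero seed. Our results concern the location of the limit inside a support that may be interleaved with the other classes.

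\subsection{Margins, saddle points, and distance functions}
Gradient descent on exponentially tailed losses converges to a max-margin direction \cite{soudry}. For softmax attention, \cite{tlto} shows that the SVM solution of a locally optimal token selection attracts an invariant cone. Outer survivors play the role of those tokens. Lemma~\ref{lem:cone} combines such a cone argument with a residual estimate in the manner of \cite{soudry}. Avoidance of strict saddles is classical \cite{pem,lee}, and Lemma~\ref{lem:null} is a form of the standard stable-manifold argument. Lemma~\ref{lem:saddle} provides a version for a moving landscape with a stiff drift. Critical points of a single distance function are related to Delaunay simplices in \cite{gj}, and are studied for generic submanifolds by transversality in \cite{acd}. We use the same tools for a difference of two squared distances.

\section{Discussion and Open Problems}\label{sec:disc}
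Strong guidance either escapes to infinity and selects a point on the convex hull, or waits at the center of a locally max-margin sphere and selects a nearest point of the class. The second mechanism is absent for separable classes. The following questions are not resolved here.
\begin{itemize}
\item \textbf{Early starts:} For $t_0<t_\star$, we do not determine which peaks are reached, or which hull vertices are selected by paths that escape after following a local maximum. For smooth data, we do not locate the limit within $\Ec$.
\item \textbf{Deterministic samplers:} Lemmas~\ref{lem:off} and \ref{lem:saddle} use the noise, so the probability flow ODE needs a different argument.
\item \textbf{Finite weights and learned scores:} Our results are asymptotic and assume exact scores in continuous time. Since a trapped path is released at $t\asymp\log w$, convergence in $w$ may be slow.
\end{itemize}

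\appendix
\paragraph{Roadmap.} Appendix~\ref{app:aux} proves the lemmas of Section~\ref{sec:bias}. Appendices~\ref{app:main}, \ref{app:generic} and \ref{app:exact} prove Theorems~\ref{thm:main}, \ref{thm:generic} and \ref{thm:exact}. We take $\theta_{t_0}$ deterministic throughout. Random initializations follow by conditioning and dominated convergence.

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:budget}}
Since $\partial_tZ_\pm+\frac12\Delta Z_\pm=0$, we have $\partial_tM+\frac12\Delta M=-\frac12(|a|^2-|b|^2)$. Adding $\ip{a+wqg}{g}$ gives the drift in \eqref{eq:M}. The function $f(m)=e^m+m$ satisfies $qf'=1$ and $f',f''>0$, so $f(M_t)$ has drift at least $w|g|^2$. Its martingale part has a bounded integrand up to $\tau(m)$. Hence $w\,\E Q_{\tau(m)\wedge t}\le f(m)-f(M_{t_0})\le w\beta$. Let $t\to\infty$. Doob's inequality then gives $\E\sup_{s\le\tau(m)}N_s^2\le4\beta$. \qed

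\subsection{Proof of Lemma~\ref{lem:off}}
Start the process from an arbitrary state $(\theta,t)$, and let $\ell(m)=\log(1+e^{-m})\ge0$. Since $\ell'=-q$ and $\ell''=q(1-q)$, the drift of $\ell(M_u)$ is $-(w+\frac12)q^2|g|^2$. Therefore
\[
\tfrac12\,\E\int_t^\infty|wqg|^2du\le\frac{w^2}{2w+1}\,\ell(M(\theta,t))\le\frac w2e^{-M(\theta,t)}.
\]
By Girsanov's theorem, this bounds the relative entropy of the guided path law with respect to the unguided one on every finite horizon, and hence on $[t,\infty)$.

The unguided process has the law of $\theta+(u-t)Y+W_{u-t}$ with an independent $Y\sim\nu_+$. Indeed, up to time $u$, both have density $Z_+(\theta_u,u)/Z_+(\theta,t)$ with respect to Brownian motion. Its output is thus $Y\in A$. Finite relative entropy implies absolute continuity, which proves the first claim. At time $\tau_K$ the bound equals $e^{-K}/2$. The strong Markov property and Pinsker's inequality prove the second claim. \qed

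\subsection{Proof of Lemma~\ref{lem:saddle}}
Put $\sigma=\tau(m)\wedge T$. By Lemma~\ref{lem:budget}, $\E Q_\sigma\to0$ and $\E\int_{t_0}^\sigma wq|g|^2dt\le m-M_{t_0}$. All derivatives of $g$ in $(\theta,t)$ are bounded, being differences of joint cumulants of $y$ and $-|y|^2/2$. A smooth function acts smoothly on symmetric matrices, so $S=\chi(H)$ has bounded derivatives too. Moreover, $S\succeq0$ and $SH\succeq0$.

Let $r=|g|^2$ and $p=g^\top Sg$. Then $0\le p\le Cr$, the first derivatives of $r$ and $p$ are $O(|g|)$, and
\[
\Delta r=O(1),\qquad \tfrac12\Delta p=\psi(H)+O(|g|),\qquad \ip g{\nabla p}=2g^\top SHg+O(|g|^3)\ge-C|g|^3 .
\]
Given $\eps\in(0,1)$, choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on some $[0,r_\eps]$ with $r_\eps>0$, vanishes on $[\eps^2,\infty)$, and satisfies $|r\zeta'|+|r^2\zeta''|\le\eps$. A cutoff that varies slowly in $\log r$ has these properties. For $\Psi=\zeta(r)p$, the product rule gives
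\[
|\partial_t\Psi|+|\nabla\Psi|\le C\eps,\qquad\tfrac12\Delta\Psi\ge\zeta(r)\psi(H)-C\eps,\qquad\ip g{\nabla\Psi}\ge-C\eps|g|^2,
\]
with $C$ independent of $\eps$. Since $0\le\Psi\le C\eps^2$, It\^o's formula yields
\[
\E\int_{t_0}^\sigma\zeta(r)\psi(H)\,dt\le C\eps\,(1+T+m-M_{t_0}).
\]
Also $(1-\zeta(r))\psi(H)\le C|g|^2/r_\eps$, whose expected integral tends to $0$. Let $w\to\infty$ and then $\eps\to0$. \qed

\subsection{Concentration of the posteriors}
\begin{lemma}\label{lem:laplace}
Suppose $r_k=|\theta_k|+t_k\to\infty$ and $(\theta_k,t_k)/r_k\to(v,\lambda)$. Then $r_k^{-1}\log Z_+(\theta_k,t_k)$ converges to $\max_{y\in A}(\ip vy-\lambda|y|^2/2)$, and every weak limit of $\nu_+$ is carried by the maximizers. The same holds for $Z_-$, $\nu_-$ and $B$.
\end{lemma}
\begin{proof}
The exponent is $r_k(\ip vy-\lambda|y|^2/2+o(1))$ uniformly on the support, and every neighborhood of a maximizer has positive mass.
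\end{proof}
Applying the lemma along subsequences gives two facts. First, $\phi_t(x):=M(tx,t)/t$ converges to $\phi(x)$ locally uniformly as $t\to\infty$. Second, on a compact set without critical points, $|g(tx,t)|\ge c$ for all large $t$.

\section{Global Convergence: Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:M}, $M_u-M_s\ge N_u-N_s$ for $s\le u$. In particular,
\begin{equation}\label{eq:mono}
M_u\ge M_s-2\Gamma\quad\text{for all }s\le u\le\tau_K,\qquad\text{on the event }\{L_{\tau_K}\le\Gamma\}.
\end{equation}
By Lemma~\ref{lem:budget}, this event has probability close to $1$ for large $\Gamma$, uniformly over large $w$.

\begin{lemma}[Peaks Are Traps]\label{lem:trap}
For every peak $x^\star$ and $\rho>0$, there are an open neighborhood $\Uc$ of $x^\star$ and $t_\star\ge1$ with the following property. For every initialization and every $K$, with probability tending to $1$, if $x_t\in\Uc$ for some $t\in[t_\star,\tau_K]$, then $\tau_K<\infty$ and $|x_{\tau_K}-x^\star|\le\rho$.
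\end{lemma}
\begin{proof}
Let $\phi^\star=\phi(x^\star)>0$. Shrink $\rho$ so that every other point of the closed ball $\mathcal B$ of radius $\rho$ about $x^\star$ is noncritical and satisfies $0<\phi<\phi^\star$. Choose $\eps>0$ with $\phi\le\phi^\star-4\eps$ on $\partial\mathcal B$, and let $\Uc=\{x\in\mathcal B:\phi(x)>\phi^\star-\eps\}$. Choose $t_\star\ge1$ so that, for $t\ge t_\star$, we have $|\phi_t-\phi|<\eps$ on $\mathcal B$ and $|g|\ge c$ on $\mathcal B\setminus\Uc$.

If the path stays in $\mathcal B$ forever, then $M_t=t\phi_t(x_t)\to\infty$ and $\tau_K<\infty$. It remains to rule out that, after visiting $\Uc$, the path reaches $\partial\mathcal B$ by time $\tau_K$. In that case $M_t/t$ passes from above $\phi^\star-2\eps$ to below $\phi^\star-3\eps$ while $x_t\in\mathcal B$. So there is an interval $[s,u]$ on which $M_t/t$ starts at the first level, ends at the second, and stays between them. On it $x_t\notin\Uc$, so $u-s\le Q_u/c^2$. Moreover,
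\[
N_u-N_s\le M_u-M_s=(\phi^\star-3\eps)(u-s)-\eps s .
\]
These two inequalities bound both $u-s$ and $s$ by multiples of $L_u$. Hence $1\le u\le CL_u$.

On $\{L_{\tau_K}\le\Gamma\}$ we get $u\le C\Gamma$, so $M_u\le C\Gamma\phi^\star$. By \eqref{eq:mono}, $u\le\tau(m)$ for a level $m$ that does not depend on $w$. Then $L_{\tau(m)}\ge1/C$, which has vanishing probability by Lemma~\ref{lem:budget}. Let $\Gamma\to\infty$.
\end{proof}

\noindent\textbf{Step 1: The gradient is bounded below far from the data.} There are $c_0,R_0>0$ such that
\begin{equation}\label{eq:far}
|g(\theta,t)|\ge c_0\quad\text{whenever}\quad|\theta|\ge R_0(1+t).
\end{equation}
Otherwise, Lemma~\ref{lem:laplace} with $\lambda=0$ gives a unit vector $v$ for which $\conv F_A(v)$ meets $\conv F_B(v)$. Both sets then lie in one supporting hyperplane of $\conv(A\cup B)$, contradicting (A1).

The limits $x$ considered in (A2) form a closed set, which is bounded by \eqref{eq:far}. Every peak is such a limit, because a strict local maximum of $\phi$ is a limit of local maxima of $\phi_t$. By (A2), this set equals $\Xc$. It is compact and discrete, hence finite.

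\smallskip\noindent\textbf{Step 2: A dichotomy.} Fix $K,\rho,\delta>0$. We claim that there is $T'$ such that, with probability at least $1-\delta-o(1)$,
\begin{equation}\label{eq:dich}
\text{either}\quad\tau_K\le T',\qquad\text{or}\quad\tau_K<\infty\ \text{ and }\ \dist(x_{\tau_K},\Xc)\le\rho .
\end{equation}
Choose $\Gamma$ so that $\Prob(L_{\tau_K}>\Gamma)\le\delta$ for large $w$, and work on the complementary event. Apply Lemma~\ref{lem:trap} to each peak, and let $\Uc'$ be the union of the neighborhoods. By Step 1, there is $T$, larger than $t_0$, $1$ and all the times $t_\star$, such that $g=0$, $H\preceq0$ and $t\ge T$ together imply $x\in\Uc'$. Put $T'=T+2+\Gamma/c_0^2$ and fix $m>M_{t_0}$ with
\[
m>2\Gamma+\max\{M(\theta,t):0\le t\le T',\ |\theta|\le R_0(1+t)\}.
\]
For large $w$ we have $\tau(m)\le\tau_K$.

\emph{Case 1: $\tau(m)\le T+1$.} By \eqref{eq:mono}, $|\theta_t|>R_0(1+t)$ on $[\tau(m),\tau_K\wedge T']$, so $|g|\ge c_0$ there. Since $Q_{\tau_K}\le\Gamma$, we must have $\tau_K\le T'$.

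\emph{Case 2: $\tau(m)>T+1$.} By compactness and \eqref{eq:far}, $|g|^2+\psi(H)$ has a positive lower bound on the set where $t\in[T,T+1]$ and $x\notin\Uc'$. By Lemma~\ref{lem:saddle}, outside an event of vanishing probability, the path visits $\Uc'$ during $[T,T+1]$. Lemma~\ref{lem:trap} gives the second alternative.

\smallskip\noindent\textbf{Step 3: Proof of (a).} Recall that $M_{\tau_K}=\log w+K\to\infty$. In the first alternative, this forces $|\theta_{\tau_K}|\to\infty$. Along any subsequence of such states with limiting direction $v$, Lemma~\ref{lem:laplace} gives $\max_A\ip v\cdot\ge\max_B\ip v\cdot$. Thus $\nu_+$ concentrates near $F_A(v)\subset\Ec$.

In the second alternative, $x_{\tau_K}$ is bounded, so $\tau_K\to\infty$. By Lemma~\ref{lem:laplace}, $\nu_+$ concentrates near the union of $P_A(x)$ over $|x-x^\star|\le\rho$, where $x^\star$ is the nearby peak. This union shrinks to $P_A(x^\star)$ as $\rho\to0$.

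Both statements hold along every sequence of states, and hence uniformly. Apply Lemma~\ref{lem:off}, let $\rho,\delta\to0$, and then let $K\to\infty$.

\smallskip\noindent\textbf{Step 4: Proof of (b).} Choose $\rho_0$ so that no other peak is within $2\rho_0$ of $x^\star$, and take $\Uc,t_\star$ from Lemma~\ref{lem:trap} with this radius. With probability tending to $1$, $|x_{\tau_K}-x^\star|\le\rho_0$. For large $w$, this excludes the first alternative in \eqref{eq:dich}. For $\rho<\rho_0$, it leaves only $x^\star$ in the second. Conclude as in Step 3. \qed

\section{Nondegeneracy: Proof of Theorem~\ref{thm:generic}}\label{app:generic}
Let $(x_k,t_k)$ and $x$ be as in (A2). By Lemma~\ref{lem:laplace}, along a subsequence the posteriors converge to measures $\bar\nu_+$ on $P_A(x)$ and $\bar\nu_-$ on $P_B(x)$. They have equal means, and their covariances satisfy $\bar C_+\preceq\bar C_-$. The affine hull of the support of a measure is its mean plus the range of its covariance. Therefore
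\begin{equation}\label{eq:aff}
\operatorname{supp}\bar\nu_+\subset\aff\operatorname{supp}\bar\nu_- .
\end{equation}
Since $A\cap B=\emptyset$, the measure $\bar\nu_-$ is not a point mass.

\subsection{Data on the line}
Condition (A1) follows from disjointness. By the above, $P_B(x)=\{x-d_B(x),x+d_B(x)\}$. Equality of means gives $d_A(x)^2-\bar C_+=d_B(x)^2-\bar C_-$, so $d_A(x)\le d_B(x)$, and equality is excluded by disjointness. Thus $x$ is the midpoint of a component $(z_1,z_2)$ of $\R\setminus B$ that meets $A$.

Conversely, let $x$ be any such midpoint. For $x'$ slightly larger than $x$, we have $P_B(x')=\{z_2\}$ and $P_A(x')\subset(z_1,z_2)$. So $x'$ is not critical and $\phi$ is strictly decreasing there. The left side is symmetric, so $x$ is a peak. This proves (A2). The list of peaks is complete because every peak is a limit of the kind in (A2). \qed

\subsection{Finite datasets}
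By (G1), the data points on any hyperplane are affinely independent, which gives (A1). By \eqref{eq:aff} and (G1), $\bar\nu_-$ charges at least $d+1$ points. By (G2), $P_B(x)$ consists of exactly $d+1$ points, which span a Delaunay simplex, and $P_A(x)$ is a single point $y$. As the mean of $\bar\nu_-$, the point $y$ lies in this simplex.

Conversely, let $x$ be any circumcenter with this property. By (G1), $y$ is interior to the simplex. For $x'\neq x$ close to $x$,
\[
\phi(x')=\phi(x)+\min_{z\in P_B(x)}\ip{x'-x}{y-z}<\phi(x).
\]
Also $P_A(x')=\{y\}$ and $P_B(x')\subsetneq P_B(x)$, so $x'$ is not critical. Hence $x$ is a peak. As before, the list is complete. \qed

\subsection{Generic smooth data}
\textbf{Step 1: A counting principle.} Consider $n$ distinct points of $\Sigma$, on components of dimensions $m_i<d$. In local charts, the $2$-jet of $\iota$ at the $i$th point consists of its position $y_i$, an injective derivative $D_i\in\R^{d\times m_i}$, and a second derivative $E_i$. The multijet transversality theorem \cite[Thm.~II.4.13]{gg} states that, for a residual set of maps, the map from $n$-tuples of distinct points to their jets is transverse to a given submanifold. A semialgebraic set is a finite union of submanifolds. Hence a semialgebraic set of jets of codimension greater than $\sum m_i$ is generically never attained.

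A \emph{configuration} will consist of the $n$ positions and an auxiliary center or hyperplane, which prescribes a nonzero normal vector at each position. Requiring the range of $D_i$ to be orthogonal to this vector imposes $m_i$ independent conditions. So if the configurations form a semialgebraic set of dimension $nd-j$, the jets that realize one have codimension at least $\sum m_i+j$. They are generically absent if $j\ge1$. If $j=0$, any further condition that lowers the dimension is generically absent. We use this principle finitely many times.

\smallskip\noindent\textbf{Step 2: Proof of (A1).} If (A1) fails, some hyperplane is tangent to $\Sigma$ at a minimal affinely dependent set of $n\le d+1$ points. Choose the hyperplane, then $n-1$ points on it, and then a point in their affine hull. The dimension is $d+(n-1)(d-1)+(n-2)=nd-1$, so this is generically impossible.

\smallskip\noindent\textbf{Step 3: The nearest points are nondegenerate.} By \eqref{eq:aff}, there are $y_0\in P_A(x)$ and affinely independent $y_1,\dots,y_n\in P_B(x)$, with $2\le n\le d+1$, such that
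\[
y_0=\sum_{j=1}^np_jy_j,\qquad\sum_{j=1}^np_j=1,\qquad p_j\ne0 .
\]
Choose $y_1,\dots,y_n$, then an equidistant center $x$, and then $y_0$. These configurations have dimension $nd+(d-n+1)+(n-1)=(n+1)d$. Those with $x=y_0$ have dimension $nd$. Since $d>m_0$, the case $x=y_0\in\Sigma$ is generically impossible, even though no normal is prescribed at $y_0$. Two cases remain:
\begin{itemize}
\item $y_0\in\Sigma$ and $x\ne y_0$, with $n+1$ points on $\Sigma$;
\item $x=y_0$ is interior to a domain of $A$, with $n$ points on $\Sigma$.
\end{itemize}
Both have $j=0$, with normals $x-y_i$. We exclude three further degeneracies.

(i) An additional nearest point in $A$ or $B$ would lie on a prescribed sphere of positive radius, giving $j=1$. Hence $P_A(x)=\{y_0\}$ and $P_B(x)=\{y_1,\dots,y_n\}$. Then $\bar\nu_-$ has mean $y_0$, so its weights are the $p_j$, and all $p_j>0$.

(ii) The Hessian of $\frac12|x-\iota(\cdot)|^2$ at $y_i\in\Sigma$ is $\Lambda_i=D_i^\top D_i-\ip{x-y_i}{E_i}$. It is an affine function of $E_i$ onto the symmetric matrices, so $\det\Lambda_i=0$ lowers the dimension. As $y_i$ is a minimizer, we get $\Lambda_i\succ0$. Put $G_i=D_i\Lambda_i^{-1}D_i^\top$, with $G_i=0$ if $m_i=0$, and with $G_0=I$ in the interior case.

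(iii) Let $U=\{y_2-y_1,\dots,y_n-y_1\}^\perp$ and $G=G_0-\sum_{j\ge1}p_jG_j$. We claim that the quadratic form $G$ is generically nondegenerate on $U$. Suppose first that $y_0\in\Sigma$ and some nonzero $e\in U$ is orthogonal to the ranges of all $D_i$. Then $x$ can slide along $e$ with the jets fixed. Forgetting $x$ therefore lowers the dimension, and this situation is generically absent. Otherwise, $\det(G|_U)$ is a rational function of the matrices $\Lambda_i$. It is not identically zero, since $\Lambda_0=I$ and $\Lambda_j=-p_jI$ make $G$ positive definite on $U$. Its vanishing again lowers the dimension.

\smallskip\noindent\textbf{Step 4: $G$ is negative definite on $U$.} Partition $B$ into sets $B_j$ according to which of $y_1,\dots,y_n$ is closest. Let $p_{jk}$ be the $\nu_-$-mass of $B_j$ at $(t_kx_k,t_k)$, and let $b_{jk}$ and $C_{jk}$ be the conditional mean and covariance. On the closure of $B_j$, the point $y_j$ is the unique nearest point to $x$, and it is nondegenerate. Laplace's method gives
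\[
b_{jk}\to y_j,\qquad t_kC_{jk}\to G_j,\qquad t_kC_+\to G_0 .
\]
Indeed, center the chart coordinates at the point nearest to $x_k$ and multiply them by $\sqrt{t_k}$. By dominated convergence, they converge to $\mathcal N(0,\Lambda_j^{-1})$ together with their moments. At the boundary of a domain, the exponent decreases linearly in the inward direction. That coordinate is therefore $O(1/t_k)$ and does not contribute.

Since $b=a\to y_0$, affine independence gives $p_{jk}\to p_j$. Given $e\in U$, choose $e_k\to e$ orthogonal to all $b_{jk}-b_{1k}$. Then $e_k^\top C_-e_k=\sum_jp_{jk}e_k^\top C_{jk}e_k$, so $0\ge t_ke_k^\top He_k\to e^\top Ge$. By (iii), $G$ is negative definite on $U$.

\smallskip\noindent\textbf{Step 5: $x$ is a peak.} By the implicit function theorem, near $x$ we have $\phi=\min_jf_j$, where $f_j=\frac12(d_{B_j}^2-d_A^2)$ is smooth and
\[
f_j(x)=\phi(x),\qquad\nabla f_j(x)=y_0-y_j,\qquad\nabla^2f_j(x)=G_0-G_j .
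\]
Consider a sequence $x'\to x$ with $(x'-x)/|x'-x|\to e$.

Suppose $\phi(x')\ge\phi(x)$ along it. Then $\ip e{y_0-y_j}\ge0$ for all $j$. These numbers have $p$-average zero, so they all vanish and $e\in U$. The function $\sum p_jf_j$ has zero gradient at $x$, and its second-order expansion gives $e^\top Ge\ge0$. This contradicts Step 4.

Suppose instead that the points $x'$ are critical. Then $\sum p'_j\nabla f_j(x')=0$ for probability vectors $p'$ supported on the indices attaining the minimum. Affine independence gives $p'\to p$. So eventually all indices attain the minimum, and $e\in U$. Take the inner product with $e$, use $\ip e{\nabla f_j(x)}=0$, and divide by $|x'-x|$. The limit is $e^\top Ge=0$, again a contradiction. Hence $x$ is a peak. \qed

\section{Surviving Points: Proof of Theorem~\ref{thm:exact}}\label{app:exact}
For finite supports and bounded $t$, the boundedness of $re^{-r}$ on $r\ge0$ gives, uniformly in $\theta$,
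\begin{equation}\label{eq:soft}
\ip\theta a=\max_{y\in A}\ip\theta y+O(1)=\log Z_++O(1),\qquad\ip\theta b=\max_{z\in B}\ip\theta z+O(1)=\log Z_-+O(1).
\end{equation}

\subsection{Limits of the ascent flow}
In this subsection, $t=t_0$ is fixed.
\begin{lemma}\label{lem:null}
Let $H^\star$ be symmetric with a positive eigenvalue, and let $\lambda$ be its smallest positive eigenvalue. Suppose $\|H-H^\star\|\le\lambda/4$ on a convex set $\Kc$. Then the starting points from which \eqref{eq:flow} eventually stays in $\Kc$ form a null set.
\end{lemma}
\begin{proof}
Let $P$ project onto the positive eigenspace of $H^\star$. The difference $h$ of two trajectories that stay in $\Kc$ solves $\dot h=(H^\star+E_s)h$ with $\|E_s\|\le\lambda/4$. For $\Xi=|Ph|^2-|(I-P)h|^2$, we get $\dot\Xi\ge2\lambda|Ph|^2-\frac\lambda2|h|^2$. This is at least $\lambda\Xi$ when $\Xi>0$. Since $g$ is bounded, $h$ cannot grow exponentially, so $\Xi\le0$ initially. The points whose forward trajectories stay in $\Kc$ therefore lie on a Lipschitz graph over a proper subspace. This graph and its preimages under the integer-time flow maps are null.
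\end{proof}

\begin{lemma}\label{lem:limits}
For almost every starting point, either $\vartheta_s$ converges to a point where $g=0$ and $H\preceq0$, or $\vartheta_s/s\to v_y/|v_y|^2$ for an outer survivor $y$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Bounded trajectories.} A bounded gradient trajectory of a real-analytic function converges to a stationary point \cite{loj}. The points where $H\not\preceq0$ are covered by the interiors of countably many balls to which Lemma~\ref{lem:null} applies. So almost every bounded trajectory satisfies the first alternative.

\textbf{Step 2: Unbounded trajectories have a limiting velocity.} If $M(\vartheta_s)$ is bounded, then $\int|g|^2ds<\infty$. By \eqref{eq:far}, the trajectory then spends finite time outside a ball, and so is bounded. An unbounded trajectory thus has $M\to\infty$, and eventually $\dot M\ge c_0^2$. Hence $u=\vartheta_s/s$ is eventually bounded and bounded away from $0$. By \eqref{eq:soft},
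\[
\frac d{ds}\Big(\frac Ms-\frac{|u|^2}2\Big)=\frac{|g-u|^2}s+\frac{\ip{\vartheta_s}g-M}{s^2}=\frac{|g-u|^2}s+O(s^{-2}).
\]
Therefore $\int_1^\infty|g-u|^2ds/s<\infty$. Since $u$ is Lipschitz in $\log s$, each limit point $v$ of $u$ is approached along a sequence on which $g-u\to0$. Lemma~\ref{lem:laplace} gives $v\in\conv F_A(v)-\conv F_B(v)$. As $v$ is orthogonal to both faces, it is the shortest vector in $\aff F_A(v)-\aff F_B(v)$. There are finitely many such vectors and the limit set is connected, so $u\to v$.

Write $v=\bar a-\bar b$ with $\bar a\in\conv I$ and $\bar b\in\conv J$, where $I\subset F_A(v)$, $J\subset F_B(v)$, and $|I|+|J|$ is minimal. All weights are then positive. Fix $y_0\in I$ and $z_0\in J$. The vectors $y-y_0$ ($y\in I\setminus\{y_0\}$) and $z-z_0$ ($z\in J\setminus\{z_0\}$) are jointly linearly independent, since a dependence could be used to cancel a weight. Their span $V$ is orthogonal to $v\ne0$, so $|I|+|J|\le d+1$. By (G3), $I=F_A(v)$ and $J=F_B(v)$.

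If $I=\{y\}$, then $\bar b$ is the projection of $y$ onto $\conv B$. So $v=v_y/|v_y|^2$ and $y$ is an outer survivor.

\textbf{Step 3: The case $|I|\ge2$ is null.} Let $M^\circ$ be the logit formed from the points of $I\cup J$ only, restricted to $V$. The posterior weights on $I$ and $J$ map $V$ homeomorphically onto a product of open simplices. The gradient $\nabla M^\circ$ is an injective affine function of these weights, and vanishes at the weights of $(\bar a,\bar b)$. Hence $M^\circ$ has a unique stationary point $\xi^\star$, and $|\nabla M^\circ|$ is bounded below outside any neighborhood of it.

Let $\xi_s$ be the projection of $\vartheta_s$ onto $V$. The other data points have exponentially small posterior weights, so $\dot\xi=\nabla M^\circ(\xi)+O(e^{-\kappa s})$. If $\int|\nabla M^\circ|^2ds=\infty$, then $M^\circ(\xi_s)\to\infty$. In that case $\xi_s$ eventually stays away from $\xi^\star$ and $M^\circ(\xi_s)$ grows linearly, which contradicts $\xi_s/s\to0$. So the integral is finite. Its integrand is Lipschitz in $s$ and therefore tends to $0$. Thus $\xi_s\to\xi^\star$.

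Consequently, for every $\eta>0$, the trajectory eventually stays in the convex set
\[
\Kc_\eta=\big\{\theta:\ |\operatorname{proj}_V\theta-\xi^\star|\le\eta,\ \ \ip\theta{y_0-y}\ge1/\eta\ \ \forall y\in A\setminus I,\ \ \ip\theta{z_0-z}\ge1/\eta\ \ \forall z\in B\setminus J\big\}.
\]
As $\eta\to0$, $H$ converges uniformly on $\Kc_\eta$ to $H^\star=C_I-C_J$, the difference of the covariances of the limiting weights. If $|I|\ge2$, there is a nonzero $e\in V$ orthogonal to all differences of points of $J$. It is not orthogonal to all differences of points of $I$, so $e^\top H^\star e>0$. Apply Lemma~\ref{lem:null} for each of the finitely many pairs $(I,J)$.
\end{proof}

\subsection{Stability of outer survivors}
Let $y$ be an outer survivor, let $\bar b$ be its projection onto $\conv B$, and put $v=y-\bar b$. Choose $\eta,\kappa>0$ such that $\ip{v'}{y-y'}\ge\kappa$ whenever $|v'-v|\le\eta$ and $y'\in A\setminus\{y\}$.

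\begin{lemma}\label{lem:cone}
For every $\Gamma'$ there is $C$ such that the following holds for all sufficiently large $s_1$. Suppose that $|\tilde\vartheta_{s_1}-s_1v|\le\eta s_1/2$, and that $d\tilde\vartheta_s/ds=g(\tilde\vartheta_s+e_s,t_s)$ with $|e_s|,t_s\le\Gamma'$ on an interval starting at $s_1$. Then, on this interval,
\[
|\tilde\vartheta_s-sv|^2\le\eta^2s_1^2/4+Cs,\qquad\nu_+(\{y\})\ge1-Ce^{-\kappa s},\qquad|g|\ge|v|/2 .
\]
\end{lemma}
\begin{proof}
Put $h=\tilde\vartheta_s-sv$, so that $\dot h=(a-y)+(\bar b-b)$. As long as $|h|\le\eta s$, the bound on $\nu_+$ holds, and hence $\ip h{a-y}\le Cse^{-\kappa s}$. By \eqref{eq:soft}, $\ip{\tilde\vartheta_s}{\bar b-b}\le C$. By the projection property, $\ip v{\bar b-b}\ge0$. Together these give $d|h|^2/ds\le C$, which proves the first bound. For large $s_1$, that bound is smaller than $\eta^2s^2$, so $|h|\le\eta s$ persists. Finally, $\ip gv\ge|v|^2-Ce^{-\kappa s}$.
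\end{proof}

\subsection{From the flow to the sampler}
\textbf{Step 1: The initial phase.} Put $e_t=\int_{t_0}^ta\,du+W_t-W_{t_0}$, and use the clock $s(t)=\int_{t_0}^twq\,du$. In this clock, $\tilde\vartheta=\theta-e$ solves $d\tilde\vartheta/ds=g(\tilde\vartheta+e,t)$. Fix $s_1$, and use the same Brownian path for all $w$. While $s\le s_1$ and $t\le t_0+1$, the state $\theta$ is bounded independently of $w$, so $q$ is bounded below. The time $t_1$ at which $s=s_1$ therefore tends to $t_0$. Since $g$ is Lipschitz, Gr\"onwall's inequality shows that $\theta_{t_1}$ and $\tilde\vartheta_{s_1}$ both converge almost surely to $\vartheta_{s_1}$. Also $t_1<\tau_K$ for large $w$.

\smallskip\noindent\textbf{Step 2: Proof of (a).} By Lemma~\ref{lem:limits}, we may assume $\vartheta_s/s\to v=v_y/|v_y|^2$ for an outer survivor $y$. Fix $K$ and $\delta$. Choose $\Gamma$ as in Appendix~\ref{app:main}, and put $T'=t_0+2+4\Gamma/|v|^2$. Choose $\Gamma'\ge T'$ so that $|e|\le\Gamma'$ on $[t_0,T']$ with probability at least $1-\delta$. Take $s_1$ large enough for Lemma~\ref{lem:cone} and such that $|\vartheta_{s_1}-s_1v|<\eta s_1/2$.

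With probability at least $1-2\delta-o(1)$, we have $Q_{\tau_K}\le\Gamma$ and the lemma applies throughout $t\in[t_1,T']$. Then $|g|\ge|v|/2$ forces $\tau_K\le T'$. Since $\log w+K=M_{\tau_K}\le C(1+s(\tau_K))$, we have $s(\tau_K)\to\infty$. So $\nu_+(\{y\})\to1$ at time $\tau_K$. Apply Lemma~\ref{lem:off}, and let $\delta\to0$ and $K\to\infty$.

\smallskip\noindent\textbf{Step 3: Proof of (b).} By Theorem~\ref{thm:generic}, the peaks are the centers $x_y$ of the inner survivors. Choose $\rho$ so that $P_A=\{y\}$ on the closed ball of radius $\rho$ about each $x_y$, and apply Lemma~\ref{lem:trap}. Let $t_\star$ exceed the resulting times. Increase it so that $g=0$, $H\preceq0$ and $t\ge t_\star$ imply that $x$ lies in one of the resulting neighborhoods $\Uc$.

By Lemma~\ref{lem:limits}, for almost every bounded trajectory, $\vartheta_s/t_0$ converges to a point of some $\Uc$. By Step 1 with $s_1$ large, $x_{t_1}\in\Uc$ with probability tending to $1$. Lemmas~\ref{lem:trap}, \ref{lem:laplace} and \ref{lem:off} give $\Prob(Y_w=y)\to1$.

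\smallskip\noindent\textbf{Step 4: The limit law.} By (a), (b) and dominated convergence, the law of $Y_w$ converges to a law carried by the survivors. Each inner survivor is selected from an open set of starting points, by Theorem~\ref{thm:main}(b). For an outer survivor, apply Lemma~\ref{lem:cone} with $e=0$ and $t=t_0$, after shifting the clock by $s_1$. Every starting point within $\eta s_1/2$ of $s_1v$ then has limiting velocity $v$, so Step 2 applies to it. Since the initial density is positive, every survivor has positive limiting mass. \qed

\end{document}
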